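# Lower bounds for misspecified blockmodel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a fitted $k$-class blockmodel can approach, in likelihood risk, the best blockmodel approximation of an $n$-node network with independent edges and density of order $\rho$. We take $k$ large, with $k^2\le n^2\rho$ and $\log k\le n\rho$. For equal group sizes and edge probabilities of order $\rho$, the minimax excess risk has order $k^2/(n^2\rho)+\sqrt{\log k/(n\rho)}$. Suppose instead that probabilities may far exceed their average, that the admissible assignments may be restricted, and that $k$ is a power of $n$. Then the further factor $\log(1/\rho)$ in the bound of Wolfe and Olhede is necessary, up to $(\log n)^{o(1)}$. The exponent in their degree condition $n\rho=\omega(\log^3n)$ therefore cannot be lowered, and neither can the exponent in the uniform law of Choi, Wolfe and Airoldi. For excess risk with unrestricted assignments, the exponent cannot be lowered below two. The hardest networks are built from Reed–Muller codes.

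## 1. Introduction

Blockmodels are routinely fitted to networks that they did not generate (Choi, Wolfe and Airoldi, 2012; Choi and Wolfe, 2014; Olhede and Wolfe, 2014). The natural benchmark is then the best blockmodel approximation of the truth. Wolfe and Olhede (2013) bound the excess risk over this benchmark by a quantity of order
$$
\frac{k^2\log(n/k)}{n^2\rho}+\log(1/\rho)\sqrt{\frac{\log k}{n\rho}},\tag{1.1}
$$
for any set of admissible assignments with large enough groups, assuming an average degree $n\rho=\omega(\log^3n)$.

Later work obtained the faster rate $k^2/(n^2\rho)+\log k/(n\rho)$ for correctly specified models with edge probabilities $O(\rho)$ (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017; Gaucher and Klopp, 2021). This suggests that the square root in (1.1), the factor $\log(1/\rho)$ and the cubed logarithm might all be artifacts of the proof.

In this article we show that they are not. The square root is needed already for network histograms with edge probabilities of order $\rho$. In the generality in which (1.1) is stated, and with $k$ a power of $n$, its entire second term is needed up to a factor $(\log n)^{o(1)}$. For equal group sizes, the logarithm in the first term can be removed. The lower bounds hold for every estimator that returns an admissible blockmodel, whatever its computational cost.

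## 2. Model and risk

Let $A$ be the adjacency matrix of a simple graph with independent entries $A_{ij}\sim\operatorname{Bernoulli}(p_{ij})$, $i<j$, and put $M_p=\sum_{i<j}p_{ij}$. An assignment $z\in\{1,\dots,k\}^n$ divides the node pairs into blocks $(a,b)$, $a\le b$. We write $n_{ab}$ for the number of pairs in a block, and $\bar A_{ab},\bar p_{ab}$ for the block averages of $A$ and $p$. These depend on $z$, and blocks containing no pairs are ignored.

With $\psi(x)=x\log x+(1-x)\log(1-x)$, the profile log-likelihood and its population version are
$$
L(A;z)=\sum_{a\le b}n_{ab}\psi(\bar A_{ab}),\qquad \bar L_p(z)=\sum_{a\le b}n_{ab}\psi(\bar p_{ab}).
$$
Let $D$ denote the Bernoulli Kullback–Leibler divergence, so that
$$
\psi(x)=\psi(y)+(x-y)\operatorname{logit}y+D(x\|y).\tag{2.1}
$$
The risks of a blockmodel, of an assignment, and of the oracle over an admissible set $\mathcal Z$ are
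$$
R(z,\theta)=M_p^{-1}\sum_{i<j}D(p_{ij}\|\theta_{z_iz_j}),\qquad R(z)=R(z,\bar p),\qquad R^*(\mathcal Z)=\min_{z\in\mathcal Z}R(z).
$$
Direct calculation gives
$$
M_p\{R(z,\theta)-R(z)\}=\sum_{a\le b}n_{ab}D(\bar p_{ab}\|\theta_{ab}),\qquad M_p\{R(z)-R(z')\}=\bar L_p(z')-\bar L_p(z).\tag{2.2}
$$
A lower bound for an estimated assignment thus holds however the block parameters are chosen.

**Standing assumptions.** Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $k_*$ is a sufficiently large absolute constant. We assume that $h=n/k$ is an integer and that
$$
k\ge k_*,\qquad \rho\le 1/64,\qquad k^2\le n^2\rho,\qquad \log k\le n\rho.\tag{2.3}
$$
In particular $h\ge\rho^{-1/2}\ge8$. Let $\mathcal E_k$ be the set of assignments whose groups all have size $h$, and define
$$
\mathcal P=\Big\{p:\ \tfrac\rho2\le p_{ij}\le\tfrac12,\ M_p\le2\rho\tbinom n2\Big\},\qquad 
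\mathcal P_\Delta=\Big\{p:\ \tfrac\rho2\le p_{ij}\le2\rho,\ R^*(\mathcal E_k)\le\Delta\Big\}.
$$
Then $\mathcal P_\Delta\subseteq\mathcal P$, and $M_p\asymp n^2\rho$ on $\mathcal P$. For $\Delta=1$ the constraint on $R^*$ holds automatically.

We write $(\tilde z,\tilde\theta)$ for an arbitrary, possibly randomized, estimator with $\tilde z\in\mathcal Z$. We write $\hat z$ for a maximizer of $L(A;z)$ over $\mathcal Z$, and $\hat\theta$ for its block averages truncated to $[\rho/2,1/2]$.

## 3. Main result

Our main result determines the minimax excess risk for the least favorable admissible subset of $\mathcal E_k$, to within a factor $(\log k)^{o(1)}$. It is proved in Appendix A.

**Theorem 3.1 (Sharpness of the excess risk bound).** *Assume (2.3), and put $\Lambda=\log\min(k,1/\rho)$ and $\kappa=\exp(C\sqrt{\log\log k})$.*

1. *For every nonempty $\mathcal Z\subseteq\mathcal E_k$ and every $p\in\mathcal P$,*
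$$
\mathrm E\,R(\hat z,\hat\theta)-R^*(\mathcal Z)\le C\left\{\frac{k^2}{n^2\rho}+\Lambda\sqrt{\frac{\log k}{n\rho}}\right\}.
$$

2. *There is a set $\mathcal Z\subseteq\mathcal E_k$, depending only on $(n,k,\rho)$, with the following property. For every $\tilde z$ there is $p\in\mathcal P$ under which, with probability at least $1-e^{-cn}$,*
$$
R(\tilde z)-R^*(\mathcal Z)\ge\frac{c\Lambda}{\kappa}\sqrt{\frac{\log k}{n\rho}}.\tag{3.1}
$$

3. *For this set,*
$$
\inf_{\tilde z,\tilde\theta}\ \sup_{p\in\mathcal P}\big\{\mathrm E\,R(\tilde z,\tilde\theta)-R^*(\mathcal Z)\big\}\ge c\left\{\frac{k^2}{n^2\rho}+\frac\Lambda\kappa\sqrt{\frac{\log k}{n\rho}}\right\}.
$$

The set in part 2 is given by quotas: nodes have known types, and each group must contain a prescribed number of nodes of each type. The second statement of the next corollary involves no such restriction.

**Corollary 3.2 (Necessity of the exponent three).** *Fix $\delta>0$ and $1\le b<3$. Let $n\to\infty$ with $k$ dividing $n$, $n^\delta\le k\le n^{1/2}$ and $n\rho=(\log n)^b$.*

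1. *For the sets $\mathcal Z$ above and any estimators $\tilde z$, there are $p\in\mathcal P$ under which $R(\tilde z)-R^*(\mathcal Z)\ge(\log n)^{(3-b)/2-o(1)}$ with probability tending to one.*

2. *For any statistics $\tilde L(A;z)$, including $L(A;z)$, there are $p\in\mathcal P$ under which, with probability tending to one,*
$$
\max_{z\in\mathcal E_k}|\tilde L(A;z)-\bar L_p(z)|\ge M_p(\log n)^{(3-b)/2-o(1)}.
$$

For $k=n^{1/3}$, these examples meet every hypothesis of Theorem 5.1 of Wolfe and Olhede (2013) except $n\rho=\omega(\log^3n)$. That theorem omits from the risk any block whose sample average is $0$ or $1$. Its key step, their Lemma B.4, bounds $R(\hat z)-R^*(\mathcal Z)$ at the rate (1.1), and this is the quantity bounded below in (3.1).

Theorem 2 of Choi, Wolfe and Airoldi (2012) states that $\max_z|L(A;z)-\bar L_p(z)|=o_P(M_p)$ if $n^{-2}\le p_{ij}\le1-n^{-2}$, $k=O(n^{1/2})$ and $M_p=\omega(n\log^{3+\epsilon}n)$ for some $\epsilon>0$. Their simulations on Erdős–Rényi graphs suggested that sparser networks would suffice. By the second statement of the corollary, their theorem becomes false if $3$ is replaced by any smaller number, even if a different estimator of $\bar L_p$ is used.

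## 4. Lower bounds via tied assignments

Each of our constructions starts from a matrix $p^0$ for which many assignments are optimal, or nearly so. We break the ties by a perturbation too weak for an estimator to exploit. The oracle then gains an amount linear in the size of the perturbation. Ties are a classical source of slow rates in nonconvex problems (Lee, Bartlett and Williamson, 1998; Bartlett, Linder and Lugosi, 1998). The difficulty here is to produce enough of them, sufficiently far apart, when the block parameters are determined by the assignment itself.

Let $p^0$ have entries in $(0,1/4]$. Put $M=M_{p^0}$ and $v(x)=\operatorname{logit}x-\operatorname{logit}\rho$. For a symmetric matrix $U$ with entries in $[-1,1]$, define
$$
g(U,z)=M^{-1}\sum_{i<j}p^0_{ij}U_{ij}\,v(\bar p^0_{z_iz_j}).
$$

**Lemma 4.1 (Breaking ties).** *Let $U$ be random with finite support, and let $G,H>0$ and $\zeta\ge0$. Assume:*

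1. *Each possible $U$ has an assignment $z_U\in\mathcal Z$ with $\bar L_{p^0}(z_U)\ge\max_{\mathcal Z}\bar L_{p^0}-\zeta M$ and $g(U,z_U)\ge G$.*
2. *Each fixed $z\in\mathcal Z$ satisfies $\Pr\{g(U,z)>G/2\}\le e^{-H}$.*

*Put $\eta=\min\{1/2,\,G/8,\,\sqrt{H/(3M)}\}$. Then for every $\tilde z$ there is a possible $U$ such that, under $p_{ij}=p^0_{ij}(1+\eta U_{ij})$,*
$$
\Pr\{R(\tilde z)-R^*(\mathcal Z)\ge\eta G/8-\zeta/2\}\ge1-e^{-H/4}.
$$

The proof is in Appendix A.2. To reach the second term of (1.1) for polynomial $k$, we need $H$ near $n\log k$ and, simultaneously, $G$ near $\log(1/\rho)$. The next section attains each of these separately, without quotas.

## 5. Blockmodel risk without quotas

We first consider the network histogram, for which $\mathcal Z=\mathcal E_k$, when all edge probabilities have the same order. The following result, proved in Appendix B, also quantifies the effect of the level of misspecification.

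**Theorem 5.1 (Minimax excess risk of network histograms).** *Assume (2.3), and let $\mathcal Z=\mathcal E_k$ and $\log k/(n\rho)\le\Delta\le1$. Then*
$$
\inf_{\tilde z,\tilde\theta}\ \sup_{p\in\mathcal P_\Delta}\big\{\mathrm E\,R(\tilde z,\tilde\theta)-R^*(\mathcal E_k)\big\}\asymp\frac{k^2}{n^2\rho}+\sqrt{\frac{\Delta\log k}{n\rho}},
$$
*and $(\hat z,\hat\theta)$ attains this rate. Moreover, for every $\tilde z$ there is $p\in\mathcal P_\Delta$ under which $R(\tilde z)-R^*(\mathcal E_k)\ge c\sqrt{\Delta\log k/(n\rho)}$ with probability at least $1-e^{-cn}$.*

At the smallest $\Delta$ this is the rate of Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017). The oracle inequalities of the latter paper, and of Gaucher and Klopp (2021), keep that rate under misspecification but multiply the approximation error by a constant.

Theorem 5.1 gives the price of reducing this constant to $1+\epsilon$. Write $x=\log k/(n\rho)$, and let $c_0\le1$ be the constant in the lower bound. For $\sqrt x\le\epsilon\le c_0/2$, the choice $\Delta=c_0^2x/(4\epsilon^2)$ shows that every estimator satisfies
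$$
\sup_{p\in\mathcal P_1}\big\{\mathrm E\,R(\tilde z,\tilde\theta)-(1+\epsilon)R^*(\mathcal E_k)\big\}\ge\frac{c_0^2}{4\epsilon}\cdot\frac{\log k}{n\rho}.
$$

The closest upper bound is that of Donier-Meroz et al. (2023), who obtain leading constant one for the unsquared Frobenius error in bipartite networks. Squaring their bound produces a cross term which, in our normalization, is $[\Delta\{k^2/(n^2\rho)+\log k/(n\rho)\}]^{1/2}$. In our setting, Theorem 5.1 shows that the second part of such a term is unavoidable and the first is unnecessary. The lower bounds in the papers just cited concern estimation of $p$ or of a graphon, and contain no cross term.

Our next result, proved in Appendix C, shows that heterogeneous probabilities cost a logarithmic factor even if every assignment is admissible.

**Theorem 5.2 (Unrestricted assignments).** *Assume (2.3), with $n$ and $k$ powers of two, $k\le\sqrt n$ and $k\rho\le1/2$. Let $\mathcal E_k\subseteq\mathcal Z\subseteq\{1,\dots,k\}^n$. For every $\tilde z$ there is $p\in\mathcal P$ under which, with probability at least $1-e^{-cn}$,*
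$$
R(\tilde z)-R^*(\mathcal Z)\ge\frac{c\log k}{\sqrt{n\rho}}-1.
$$

## 6. From Reed–Muller codes to hard networks

To obtain both effects at once, we divide the potential edges of each node into $r\asymp\log k$ parts. For every $T\in\{0,1\}^r$, the node should have an available group that predicts part $s$ much better when $T_s=0$ than when $T_s=1$. The obvious construction lets the group label describe each well-predicted part separately. It needs far too many groups, so we use the following more economical one, proved in Appendix A.2.

**Lemma 6.1 (Prescribing mutual informations).** *For every $r\ge2$ there are sets $\Omega,\mathcal X$ whose cardinalities are powers of two, maps $X_s:\Omega\to\mathcal X$ for $1\le s\le r$, and maps $Y_T:\Omega\to\{0,1\}$ for $T\in\{0,1\}^r$, such that under the uniform law on $\Omega$:*

1. *Every $X_s$ and every $Y_T$ is uniformly distributed.*
2. *The mutual informations satisfy $I(Y_T;X_s)=I_0-\gamma T_s$, where $I_0$ and $\gamma\in(0,1)$ depend only on $r$.*
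3. *Both $\log|\Omega|$ and $1/\gamma$ are at most $\exp(C\sqrt{\log r})$.*

A node's type will be a string of elements of $\Omega$. The map $X_s$ will locate the $s$th part of its edges, and $Y_T$ will name its group. Mutual information then becomes log-likelihood per edge.

The idea of seeking short messages whose dependence is switched by the bit $T_s$ comes from conditional disclosure of secrets (Gertner et al., 2000), and particularly from the subpolynomial protocol of Liu, Vaikuntanathan and Wee (2017). Our proof uses the classical local decoding of Reed–Muller codes along lines (Beaver and Feigenbaum, 1990), followed by an entropy calculation.

## 7. Rates of convergence

Subject to the stated divisibility conditions, the theorems give the following rates.

1. *Dense networks.* For constant $\rho$, the minimax excess risk over $\mathcal P_1$ with $\mathcal Z=\mathcal E_k$ has order $k^2/n^2+\sqrt{\log k/n}$. The change of regime near $k=n^{3/4}$ in (1.1) is thus intrinsic.

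2. *Sparse networks.* Let $\rho=n^{-2\alpha}$ with $0<\alpha<1/2$, and $k\asymp n^\delta$ with $0<\delta<3/4-\alpha/2$. The rate over $\mathcal P_1$ with $\mathcal Z=\mathcal E_k$ is $(\log n)^{1/2}n^{\alpha-1/2}$. Over $\mathcal P$, with the least favorable $\mathcal Z\subseteq\mathcal E_k$, it is $(\log n)^{3/2-o(1)}n^{\alpha-1/2}$.

3. *Ultra-sparse networks.* Let $n\rho=(\log n)^b$ with $b\ge1$, and $k\asymp n^\delta$ with $0<\delta<1/2$. The minimax excess risk behaves as follows.

| Probabilities | Admissible set | Tends to zero | Does not tend to zero |
|---|---|---|---|
| $\mathcal P_1$ | $\mathcal E_k$ | $b>1$ | $b=1$ |
| $\mathcal P$ | $\mathcal E_k$ | $b>3$ | $b<2$ |
| $\mathcal P$ | least favorable subset of $\mathcal E_k$ | $b>3$ | $b<3$ |

## 8. Conclusion

We have shown that competing with the best blockmodel is harder than estimating a correctly specified one. At its level of generality and for polynomial $k$, the second term of (1.1) can be improved by at most a factor $(\log n)^{o(1)}$.

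Two gaps remain. One is the factor $\kappa$. The other is the degree exponent for excess risk over all of $\mathcal E_k$, which we place only between two and three. Our lower bounds concern general independent-edge networks, and we make no claim about the mean-squared error for a fixed smooth graphon.

## Appendix A. Proof of Theorem 3.1 and its lemmas

We use the following elementary facts without further comment:
$$
(\sqrt x-\sqrt y)^2\le x\log\frac xy-x+y\le D(x\|y)=\int_x^y\frac{u-x}{u(1-u)}\,du\le\frac{(x-y)^2}{y(1-y)},
$$
and $D(x\|y)\le x\log(x/y)$ when $x\ge y$.

### A.1. Proof of Theorem 3.1 and Corollary 3.2

**Part 1.** Since $n_{ab}\ge h^2/4$ and $M_p\le n^2\rho$, every block mean lies in $[\rho/2,\min(1/2,4k^2\rho)]$. In Lemma A.1 below we therefore have $|y_{ij}(z)|\le C_1\Lambda$ and $V(z)\le C_1^2\Lambda^2n^2\rho$, for an absolute constant $C_1$. Take $\lambda=(C_1\Lambda)^{-1}\sqrt{\log k/(n\rho)}$ and add (A.3) to (A.4). The claim follows because $\log k\le n\rho$.

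**Part 2.** Let $r$ be the power of two in $(\frac14\log_2k,\frac12\log_2k]$, and apply Lemma 6.1. Put
$$
\ell=\lfloor\Lambda/(4\log|\Omega|)\rfloor .
$$
If $\ell\gamma<12$, then $\Lambda\le\kappa$. In that case (3.1) follows with $\mathcal Z=\mathcal E_k$ from Theorem 5.1 with $\Delta=1$, whose proof does not use Theorem 3.1. Assume from now on that $\ell\gamma\ge12$.

*Step 1: the network.* Extend $X_s$ and $Y_T$ coordinatewise to $\Omega^\ell$, and put $B=|\mathcal X|^\ell$. Let $k_0$ and $h_0$ be the largest powers of two not exceeding $k$ and $h$, and let $n_0=k_0h_0>n/4$. We have
$$
\max(B,2^\ell)\le|\Omega|^\ell\le\min(k,1/\rho)^{1/4}.
$$
Hence $rB$ and $2^{r+\ell}$ are at most $k^{3/4}\le k_0/2$, and $|\Omega|^\ell\le\rho^{-1/4}\le h_0$. Since they are powers of two, $rB$ and $2^{r+\ell}$ divide $k_0/2$, and $|\Omega|^\ell$ divides $h_0$.

Take $n_0/2$ *row nodes*, divided equally among types $t\in\Omega^\ell$. Take $n_0/2$ *column nodes*, divided equally among classes $(s,x)\in\{1,\dots,r\}\times\mathcal X^\ell$. Call the remaining nodes *inert*. A row node of type $t$ and a column node of class $(s,x)$ form a *signal pair* if $X_s(t)=x$. Set
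$$
p^0_{ij}=\rho(1+B)\ \text{ on signal pairs},\qquad p^0_{ij}=\rho\ \text{ otherwise}.
$$
Then $p^0_{ij}\le2\rho^{3/4}\le1/4$ and $M=\rho\binom n2+\rho n_0^2/4\le2\rho\binom n2$. The sum $W$ of $p^0_{ij}$ over signal pairs satisfies $W\ge\rho n_0^2/4\ge M/64$.

*Step 2: the admissible set.* Reserve $h_0$ places in each of $k_0$ groups, and fill all other places with inert nodes in a fixed way. Fill the reserved places of $k_0/2$ groups with column nodes in a fixed way, using a single class in each group.

Give the other $k_0/2$ groups labels $(T,y)\in\{0,1\}^r\times\{0,1\}^\ell$, using every label equally often. A group labeled $(T,y)$ must receive exactly $h_02^\ell/|\Omega|^\ell$ row nodes of each type $t$ with $Y_T(t)=y$. Since $Y_T$ is uniform, this fills its $h_0$ places.

For each type $t$ and each $T$, these quotas call for $n_0/(2^{r+1}|\Omega|^\ell)$ nodes, so they use every row node exactly once. Let $\mathcal Z$ consist of all assignments meeting the quotas. They share the same block means $\bar p^0$, and so all maximize $\bar L_{p^0}$ over $\mathcal Z$.

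For a type $t$, let $\chi_{T,s}(t)$ be the ratio
$$
\frac{\Pr(Y_T=y,\ X_s=x)}{\Pr(Y_T=y)\Pr(X_s=x)},
$$
computed under the uniform law on $\Omega^\ell$ and evaluated at $(y,x)=(Y_T(t),X_s(t))$. For uniform $t$,
$$
0<\chi_{T,s}\le2^\ell,\qquad \mathrm E\log\chi_{T,s}=\ell(I_0-\gamma T_s),\qquad \mathrm E\,\chi_{T,s}^{-1}\le1.\tag{A.1}
$$

Put $\sigma=(h_0/h)^2\in(1/4,1]$. Suppose that a node of type $t$ belongs to a group whose first label is $T$. All its signal pairs with index $s$ then lie in blocks of mean $\rho\{1+\sigma\chi_{T,s}(t)\}$. Write $v_{T,s}(t)$ for the value of $v$ at this mean. Since the mean lies in $[\rho,1/4]$,
$$
0\le v_{T,s}-\log(1+\sigma\chi_{T,s})\le\log(4/3).
$$
In particular $-\log4\le v_{T,s}-\log\chi_{T,s}\le\log(1+\chi_{T,s}^{-1})+\log(4/3)$. Using (A.1), Jensen's inequality and $\ell\ge12$, we obtain
$$
0\le v_{T,s}\le\ell,\qquad |\mathrm E\,v_{T,s}-\ell(I_0-\gamma T_s)|\le3.\tag{A.2}
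$$

*Step 3: the perturbation.* Give the row nodes independent uniform vectors $T^{(i)}\in\{0,1\}^r$, conditioned on every vector occurring equally often within every type. The conditioning event has probability at least $e^{-n_0/2}$. To see this, split each type into bundles of $m=2^r$ nodes. A bundle receives every vector once with probability $m!/m^m\ge e^{-m}$.

Set $U_{ij}=(-1)^{T^{(i)}_s}$ on the signal pairs of row node $i$ with index $s$, and $U_{ij}=0$ off the signal pairs. The signs balance, so every perturbed matrix in Lemma 4.1 has $M_p=M$ and belongs to $\mathcal P$.

For $z\in\mathcal Z$, let $T(z,i)$ be the first label of the group containing row node $i$, and let $t_i$ be its type. Each combination $(i,s)$ carries the same share of $W$, and therefore
$$
g(U,z)=\frac WM\cdot\frac2{n_0r}\sum_{i,s}(-1)^{T^{(i)}_s}\,v_{T(z,i),s}(t_i).
$$

*Step 4: application of Lemma 4.1.* The conditioning allows us to choose $z_U\in\mathcal Z$ with $T(z_U,i)=T^{(i)}$ for every $i$. Across row nodes, the pair $(t_i,T^{(i)})$ is exactly uniformly distributed. Thus (A.2) gives
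$$
g(U,z_U)\ge\frac WM\Big(\frac{\ell\gamma}2-3\Big)\ge\frac WM\cdot\frac{\ell\gamma}4=:G .
$$

Now fix $z\in\mathcal Z$. Before conditioning, the $n_0r/2$ signs are independent. Hoeffding's inequality and (A.2) therefore give, after conditioning,
$$
\Pr\{g(U,z)>G/2\}\le\exp\{n_0/2-n_0r\gamma^2/256\}.
$$
By Lemma 6.1, $r\gamma^2\ge256$ once $k_*$ is large enough. Lemma 4.1 thus applies with $\zeta=0$ and $H=n_0r\gamma^2/512\ge n/8$.

Since $G\ge3/64$ and $\log k\le n\rho$, we have $\eta\ge c\gamma\sqrt{\log k/(n\rho)}$. Also $\ell\ge\Lambda/(8\log|\Omega|)$. Hence
$$
\eta G\ge\frac{c\gamma^2}{\log|\Omega|}\,\Lambda\sqrt{\frac{\log k}{n\rho}},
$$
and (3.1) follows from the third part of Lemma 6.1.

**Part 3.** We have $R(\tilde z,\tilde\theta)\ge R(\tilde z)\ge R^*(\mathcal Z)$, so part 2 gives the second term. Lemma A.2 gives the first, and the larger of two lower bounds is at least their average. ∎

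**Proof of Corollary 3.2.** Condition (2.3) holds for large $n$, with $\Lambda\asymp\log k\asymp\log n$ and $\kappa=(\log n)^{o(1)}$. This gives the first statement. For the second, let $\tilde z$ maximize $\tilde L(A;z)$ over $\mathcal Z$. By (2.2),
$$
M_p\{R(\tilde z)-R^*(\mathcal Z)\}\le2\max_{z\in\mathcal E_k}|\tilde L(A;z)-\bar L_p(z)|,
$$
and the first statement applies. ∎

### A.2. Auxiliary lemmas needed for Theorem 3.1

**Proof of Lemma 4.1.** Apply (2.1) in each block to obtain
$$
\bar L_p(z)=\bar L_{p^0}(z)+\eta Mg(U,z)+(M_p-M)\operatorname{logit}\rho+\sum_{a\le b}n_{ab}D(\bar p_{ab}\|\bar p^0_{ab}).
$$
By convexity, the last sum lies between $0$ and $\sum_{i<j}D(p_{ij}\|p^0_{ij})\le\frac43\eta^2M$. On the event $g(U,\tilde z)\le G/2$, it follows that
$$
\bar L_p(z_U)-\bar L_p(\tilde z)\ge M\big(\eta G/2-\tfrac43\eta^2-\zeta\big)\ge M(\eta G/4-\zeta).
$$
The claimed risk bound holds on this event, because $M_p\le2M$ and excess risk is nonnegative.

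If $A$ is drawn from $p^0$ independently of $U$, the complementary event has probability at most $e^{-H}$. The likelihood ratio of the true joint law of $(U,A)$ to this product law has second moment
$$
\mathrm E_U\prod_{i<j}\Big(1+\frac{\eta^2U_{ij}^2p^0_{ij}}{1-p^0_{ij}}\Big)\le e^{4\eta^2M/3}.
$$
By the Cauchy–Schwarz inequality, the true probability of the complementary event is at most $\exp(2\eta^2M/3-H/2)\le e^{-H/4}$. The same bound must hold conditionally on some value of $U$. ∎

**Proof of Lemma 6.1.** Let $q$ be the smallest power of two with $q-1\ge\sqrt{\log r}$, and put $m=(q-1)\lceil r^{1/(q-1)}\rceil$. Since $\binom m{q-1}\ge r$, we may choose distinct sets $J_1,\dots,J_r\subseteq\{1,\dots,m\}$ of size $q-1$. Let $e_s\in\mathbb F_q^m$ be the indicator vector of $J_s$, and define
$$
f_T(\xi)=\sum_{s=1}^rT_s\prod_{i\in J_s}\xi_i,\qquad \xi\in\mathbb F_q^m.
$$
For any $b\in\mathbb F_q^m$, the polynomial $u\mapsto f_T(b+ue_s)$ has degree at most $q-1$. Its coefficient of $u^{q-1}$ is $T_s$, because $|J_s\cap J_{s'}|<q-1$ for $s'\ne s$. In $\mathbb F_q$, the sum $\sum_uu^d$ is $0$ for $0\le d<q-1$ and is $1$ for $d=q-1$. Hence
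$$
\sum_{u\in\mathbb F_q}f_T(b+ue_s)=T_s .
$$

Let $\phi:\mathbb F_q\to\mathbb F_2$ be additive with $\phi(1)=1$. Let $\mathcal V$ be the set of binary vectors $\mu=(\mu_u)_{u\in\mathbb F_q}$ of even weight. Define
$$
\Omega=\mathbb F_q\times\mathbb F_q^m\times\mathcal V,\qquad \mathcal X=\mathbb F_q^m\times\mathcal V,
$$
$$
X_s(u,\xi,\mu)=(\xi-ue_s,\ \mu),\qquad Y_T(u,\xi,\mu)=\phi(f_T(\xi))+\mu_u .
$$
Both maps are uniformly distributed.

Given $X_s=(b,\mu)$, the variable $u$ is uniform. So $Y_T$ is a uniformly chosen entry of the vector $(\phi(f_T(b+ue_s))+\mu_u)_{u\in\mathbb F_q}$. For fixed $b$ and uniform $\mu$, this vector is uniform among binary vectors of parity $T_s$. With $N\sim\operatorname{Binomial}(q,1/2)$, we conclude that
$$
I(Y_T;X_s)=\log2+\mathrm E\{\psi(N/q)\mid N\equiv T_s\ (\mathrm{mod}\ 2)\}.
$$

This has the form $I_0-\gamma T_s$. Put $c_w=(-1)^w\binom qw$. Since $q$ is even, $c_{q-w}=c_w$, and also $\sum_wc_w=\sum_wwc_w=0$. Therefore
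$$
\gamma=2^{1-q}\sum_{w=0}^qc_w\psi(w/q)=\frac{2^{2-q}}q\sum_{w=1}^qc_ww\log w=\frac{2^{2-q}}q\int_0^\infty\frac{(1-e^{-x})^q}{x^2}\,dx .
$$
For the last equality, expand $(1-e^{-x})^q=\sum_wc_we^{-wx}$, integrate by parts, and use $\int_0^\infty(e^{-x}-e^{-wx})x^{-1}dx=\log w$.

For $x\ge q$ we have $(1-e^{-x})^q\ge1/2$, so $\gamma\ge2^{1-q}q^{-2}$. Also $\gamma\le\log2<1$. Finally $q\le C\sqrt{\log r}$, $m\le2qe^{\sqrt{\log r}}$ and $|\Omega|=q^{m+1}2^{q-1}$, which gives the third claim. ∎

**Lemma A.1.** *Let $p\in\mathcal P$, and let $z^*$ minimize $R$ over $\mathcal Z\subseteq\mathcal E_k$. Put*
$$
y_{ij}(z)=\operatorname{logit}\bar p(z)_{z_iz_j}-\operatorname{logit}\bar p(z^*)_{z^*_iz^*_j},\qquad V(z)=\sum_{i<j}p_{ij}y_{ij}(z)^2.
$$
*If $\lambda>0$ and $\lambda|y_{ij}(z)|\le1$ for all $i<j$ and $z\in\mathcal Z$, then*
$$
M_p\{\mathrm E\,R(\hat z)-R^*(\mathcal Z)\}\le\lambda\,\mathrm E\,V(\hat z)+\lambda^{-1}n\log k+C(n\log k+k^2).\tag{A.3}
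$$
*Moreover,*
$$
M_p\,\mathrm E\{R(\hat z,\hat\theta)-R(\hat z)\}\le C(\Lambda n\log k+k^2),\tag{A.4}
$$
*and $\Lambda$ may be replaced by $1$ if $\max p_{ij}\le2\rho$.*

*Proof.* As $|\mathcal Z|\le k^n$, any random variables $(\xi_z)_{z\in\mathcal Z}$ and any $\nu>0$ satisfy
$$
\mathrm E\max_z\xi_z\le\nu^{-1}\big(n\log k+\max_z\log\mathrm E\,e^{\nu\xi_z}\big).\tag{A.5}
$$
For fixed $z$, the variables $S_{ab}=n_{ab}D(\bar A_{ab}\|\bar p_{ab})$ are independent. The Chernoff bound (Hoeffding, 1963, Theorem 1) gives $\Pr(S_{ab}\ge x)\le2e^{-x}$. Thus $\mathrm E\,e^{S_{ab}/2}\le3$, and (A.5) yields
$$
\mathrm E\max_z\sum_{a\le b}S_{ab}\le C(n\log k+k^2).
$$

As in Lemma 1 of Choi, Wolfe and Airoldi (2012), identity (2.1) gives
$$
L(A;z)-\bar L_p(z)=\sum_{i<j}(A_{ij}-p_{ij})\operatorname{logit}\bar p_{z_iz_j}+\sum_{a\le b}S_{ab}.
$$
Put $N(z)=\sum_{i<j}(A_{ij}-p_{ij})y_{ij}(z)$. Since $L(A;\hat z)\ge L(A;z^*)$,
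$$
\bar L_p(z^*)-\bar L_p(\hat z)\le N(\hat z)+\max_z\sum_{a\le b}S_{ab}.
$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathrm E\,e^{\lambda N(z)}\le e^{\lambda^2V(z)}$. Applying (A.5) to $N(z)-\lambda V(z)$ with $\nu=\lambda$ proves (A.3).

For (A.4), fix $z$ and a block. Write $x=\bar p_{ab}$, let $y$ be the truncation of $\bar A_{ab}$, and put $S'_{ab}=n_{ab}D(x\|y)$. Truncation moves $\bar A_{ab}$ toward $x$, so $n_{ab}D(y\|x)\le S_{ab}$.

Suppose first that $x\le4y$. The weight $1/\{u(1-u)\}$ in the integral formula for $D$ decreases on $(0,1/2]$. This gives $D(x\|y)\le D(y\|x)$ if $x\le y$. If $y<x\le4y$, the weight varies by a factor of at most $4$ between $y$ and $x$. In both cases $S'_{ab}\le4S_{ab}$. When $\max p_{ij}\le2\rho$ no other case occurs, and (2.2) proves the final assertion.

Suppose now that $x>4y$. Then $D(y\|x)\ge x/3$ and $D(x\|y)\le x\log(2x/\rho)$, so $S'_{ab}\le3S_{ab}\log(2x/\rho)$. We have $2x/\rho\le\min(1/\rho,8k^2)$. Because $n_{ab}\rho\ge1/4$, we also have $2x/\rho\le24S_{ab}$.

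In every case, therefore, $S'_{ab}\le C_2S_{ab}\min(\Lambda,1+S_{ab})$ for an absolute constant $C_2$. With $\nu=1/(2C_2\Lambda)$,
$$
\mathrm E\,e^{\nu S'_{ab}}\le1+\nu\,\mathrm E\big(S'_{ab}e^{\nu S'_{ab}}\big)\le1+C_2\nu\,\mathrm E\big\{S_{ab}(1+S_{ab})e^{S_{ab}/2}\big\}\le1+C\nu .
$$
Independence across blocks, (A.5) and (2.2) now give (A.4). ∎

**Lemma A.2.** *For every nonempty $\mathcal Z\subseteq\mathcal E_k$ and every estimator, there is $p\in\mathcal P_0$ with $R^*(\mathcal Z)=0$ and $\mathrm E\,R(\tilde z,\tilde\theta)\ge ck^2/(n^2\rho)$.*

*Proof.* This is Assouad's standard argument. Fix $z\in\mathcal Z$ and put $\epsilon=1/(4h\sqrt\rho)\le1/4$. Let $p$ equal $\rho$ on diagonal blocks and $\rho(1\pm\epsilon)$ on the others, with independent uniform signs.

Changing one sign changes the law of $A$ by Kullback–Leibler divergence at most $1/2$, and hence by total variation at most $1/2$. It changes each affected $\sqrt{p_{ij}}$ by at least $\epsilon\sqrt\rho$. Each pair in an off-diagonal block therefore contributes at least $\epsilon^2\rho/16$ to the Bayes risk for the loss $\sum_{i<j}(p_{ij}^{1/2}-\tilde\theta_{\tilde z_i\tilde z_j}^{1/2})^2$. There are at least $n^2/4$ such pairs, so the total is at least $ck^2$. This loss is at most $M_pR(\tilde z,\tilde\theta)$, and $M_p\le n^2\rho$. ∎

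## Appendix B. Proof of Theorem 5.1

### B.1. The upper bound

For $p\in\mathcal P_\Delta$, all block means lie in $[\rho/2,2\rho]$. On this interval $D(x\|y)\asymp(x-y)^2/\rho$, and the logit has derivative of order $1/\rho$. Consequently
$$
|y_{ij}(z)|\le C,\qquad V(z)\le CM_p\{R(z)+R^*(\mathcal E_k)\}.
$$
Writing $e=\mathrm E\,R(\hat z)-R^*(\mathcal E_k)$, we deduce from (A.3) that
$$
e\le C\lambda(e+2\Delta)+\frac{C\log k}{\lambda n\rho}+C\,\frac{n\log k+k^2}{n^2\rho}.
$$
Take $\lambda=c\sqrt{\log k/(\Delta n\rho)}\le c$, with $c$ small enough to absorb the term in $e$. Adding (A.4), with $\Lambda$ replaced by $1$, proves the bound.

### B.2. The lower bound

By Lemma A.2, it is enough to prove the last assertion of the theorem. We do not identify the optimal assignment for $p^0$. We show only that it must spread identical nodes over many dissimilar groups, and then obtain ties by permuting those nodes.

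*Step 1: the network.* Put
$$
\beta=2^{-12},\qquad \epsilon=2^{-14},\qquad \tau=\beta\sqrt\Delta,\qquad w=\lfloor h/8\rfloor/h\in[1/16,1/8].
$$
Let $\mathcal C$ be a set of column nodes, divided into $\lfloor\beta k\rfloor$ classes of size $h$. With $K=k-\lfloor\beta k\rfloor$, divide the other nodes into $K$ *anchor classes* of size $(1-w)h$, together with $Kwh$ *free nodes*.

Equip $\mathbb R^{\mathcal C}$ with the inner product $\langle x,y\rangle=|\mathcal C|^{-1}\sum_jx_jy_j$. Choose $Q_1,\dots,Q_K\in\{-1,1\}^{\mathcal C}$, constant on column classes, with $|\langle Q_t,Q_{t'}\rangle|\le\epsilon$ for $t\ne t'$. Such vectors exist, since random signs fail with probability at most $k^2\exp(-\epsilon^2\lfloor\beta k\rfloor/2)<1$.

Put $Q(i)=Q_t$ if node $i$ is in anchor class $t$, and $Q(i)=0$ otherwise. Set $p^0_{ij}=p^0_{ji}=\rho\{1+\tau Q(i)_j\}$ for $i\notin\mathcal C$ and $j\in\mathcal C$. All other entries equal $\rho$.

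*Step 2: the structure of an optimum.* Let $z^0$ maximize $\bar L_{p^0}$ over $\mathcal E_k$. For each of its groups $a$, let $\bar Q_a$ be the average of $Q(i)$ over the group, and define $\varphi_a\in[-1,1]^{\mathcal C}$ by
$$
\bar p^0_{a\,z^0_j}=\rho\{1+\tau(\varphi_a)_j\}.
$$

Compare $z^0$ with the assignment that keeps the column classes as groups and completes each anchor class with $wh$ free nodes. The latter has $\sum_{i<j}(p^0_{ij}-\bar p^0_{z_iz_j})^2=\rho^2\tau^2|\mathcal C|Khw(1-w)$. On $[\rho(1-\tau),\rho(1+\tau)]$, the ratio $D(x\|y)/(x-y)^2$ varies by a factor of at most $1+3\tau$. Optimality of $z^0$ therefore gives
$$
\sum_{i\notin\mathcal C}\|Q(i)-\varphi_{z^0_i}\|^2\le(1+3\tau)Khw(1-w)\le n\{w(1-w)+\beta\}.
$$
Including the nodes $i\in\mathcal C$ adds at most $\beta n$, and $\sum_i\|Q(i)\|^2\ge n(1-w-\beta)$. With $\Gamma_a=2\langle\bar Q_a,\varphi_a\rangle-\|\varphi_a\|^2$, expanding the squares gives
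$$
k^{-1}\sum_a\Gamma_a\ge(1-w)^2-3\beta.\tag{B.1}
$$

Let $m_{at}$ be the fraction of group $a$ that comes from anchor class $t$. Since $m_{at}\le1-w$ and $\sum_tm_{at}\le1$,
$$
\Gamma_a\le\|\bar Q_a\|^2\le\sum_tm_{at}^2+\epsilon\le(1-w)^2+w^2+\beta.\tag{B.2}
$$
Call group $a$ *good* if $\Gamma_a>1/2$. A good group has $\langle\bar Q_a,\varphi_a\rangle>1/4$. As $(1-w)^2+w^2\ge25/32$, inequalities (B.1) and (B.2) show that the fraction of groups that are not good is at most
$$
\tfrac{32}9(w^2+4\beta)\le\tfrac49w+\tfrac1{288}\le\tfrac w2 .
$$
The set $F$ of free nodes in good groups thus has size at least $wn(1/2-\beta)\ge n/33$.

*Step 3: the perturbation.* Permute the labels $(z^0_i)_{i\in F}$ uniformly at random, and call the resulting assignment $z'$. Free nodes have identical rows in $p^0$, so $z'$ is also optimal and has the same block means.

For $i\in F$, let the row $U_i=(U_{ij})_{j\in\mathcal C}$ equal $\bar Q_{z'_i}$. Extend $U$ by symmetry, and set its other entries to zero. For $|x|\le1$,
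$$
\big|v(\rho(1+\tau x))-\tau x/(1-\rho)\big|\le2\tau^2.\tag{B.3}
$$
It follows that
$$
g(U,z')\ge\frac{\rho|\mathcal C||F|}M\Big(\frac\tau4-2\tau^2\Big)\ge\frac{\rho|\mathcal C||F|}{M}\cdot\frac\tau5=:G,\qquad c\tau\le G\le\tau .
$$
The first condition of Lemma 4.1 thus holds with $\zeta=0$.

*Step 4: a fixed assignment rarely matches the perturbation.* Fix $z\in\mathcal E_k$. By (B.3), the vectors
$$
u_i=\big(v(\bar p^0(z)_{z_iz_j})/(2\tau)\big)_{j\in\mathcal C},\qquad i\in F,
$$
lie in $[-1,1]^{\mathcal C}$. If $g(U,z)>G/2$, then $\langle U_i,u_i\rangle$ has average greater than $1/20$ over $F$. At least $m=\lceil|F|/40\rceil$ nodes must then satisfy $\langle U_i,u_i\rangle>1/40$.

Fix $i$, and suppose that exactly $J$ anchor classes satisfy $\langle Q_t,u_i\rangle>1/80$. Applying the Cauchy–Schwarz inequality to the sum of their vectors gives $(J/80)^2\le J+\epsilon J^2$, so $J\le2^{14}$. A group with $\langle\bar Q_a,u_i\rangle>1/40$ draws more than $1/80$ of its members from these classes. There are therefore at most $80J$ such groups, containing at most $Ch$ places.

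Reveal the permutation one node at a time. For each of the first $m$ nodes, at least $|F|/2$ places remain. Any $m$ specified nodes thus all satisfy $\langle U_i,u_i\rangle>1/40$ with probability at most $(C/k)^m$. For $k_*$ large enough,
$$
\Pr\{g(U,z)>G/2\}\le2^n(C/k)^m\le e^{-cn\log k}.
$$

Lemma 4.1 now applies with $H=cn\log k$. Since $\Delta\ge\log k/(n\rho)$, we have $\eta\ge c\sqrt{\log k/(n\rho)}$, and so $\eta G\ge c\sqrt{\Delta\log k/(n\rho)}$.

Finally $\eta\le\tau$, so every perturbed entry lies in $[\rho(1-\tau),\rho(1+\tau)]$. Comparison with the constant blockmodel $\theta\equiv\rho$ gives $R^*(\mathcal E_k)\le2\tau^2\le\Delta$. Hence $p\in\mathcal P_\Delta$. ∎

## Appendix C. Proof of Theorem 5.2

*Step 1: the network and perturbation.* Put $B=k/4$. Divide $n/2$ row nodes equally among types $t=(t_1,t_2)\in\{1,\dots,B\}^2$. Each type has $8n/k^2$ nodes, an even number, which we arrange in pairs. Divide the other $n/2$ nodes into $2B$ column classes $(s,x)\in\{1,2\}\times\{1,\dots,B\}$, each of size $h$.

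A row node and a column node form a signal pair if $t_s=x$. Set $p^0=\rho(1+B)\le1/4$ on signal pairs and $p^0=\rho$ elsewhere. Then $M=\rho\binom n2+\rho n^2/4$, and the sum $W$ of $p^0$ over signal pairs is at least $M/3$.

Independently in each pair of row nodes, let a fair coin decide which node *prefers* $s=1$. The other prefers $s=2$. On the signal pairs of a row node, put $U=1$ for its preferred index and $U=-1$ for the other. Put $U=0$ elsewhere. Every perturbed matrix has $M_p=M$ and lies in $\mathcal P$.

Let $z_U$ keep the column classes as groups, and place a row node preferring $s$ in a row group labeled $(s,t_s)$. All groups have size $h$, so $z_U\in\mathcal E_k$. Under $z_U$, preferred signal pairs lie in blocks with $\bar p^0=\rho(1+B)$. The other signal pairs lie in blocks with $\bar p^0=2\rho$. Thus
$$
g(U,z_U)\ge\frac W{2M}\log(B/2)=:G\ge c\log k .
$$

For any fixed $z$ we have $0\le v(\bar p^0_{ab})\le2\log(B/2)$. Hence $g(U,z)$ is a sum of $n/4$ independent symmetric terms, each bounded by $16G/n$. Hoeffding's inequality gives the second condition of Lemma 4.1 with $H=n/512$.

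*Step 2: near-optimality among all assignments.* Up to a constant independent of $z$, the function $\bar L_{p^0}(z)$ equals
$$
\Phi(z)=\sum_{i<j}D(\bar p^0_{z_iz_j}\|\rho).
$$
By convexity, this sum can only increase if the blocks are subdivided and the averages recomputed. Subdivide the row–column pairs according to the group of the row node and the identity of the column node. Make all other pairs singletons, which contribute zero.

Let $n_a$ be the number of row nodes in group $a$, and let $\pi_{as}$ be the distribution of $t_s$ among them. Since $D(\rho(1+y)\|\rho)\le\rho(y\log y+1+y)$ for $0\le y\le B$,
$$
\Phi(z)\le\sum_{a,s,x}n_ah\,D\big(\rho\{1+B\pi_{as}(x)\}\,\|\,\rho\big)\le\frac{n^2\rho}8\big\{I(z_i;t_1)+I(z_i;t_2)+4\big\}.
$$
Here $i$ is a uniformly chosen row node and $t$ is its type. Because $t_1$ and $t_2$ are independent, the two mutual informations sum to at most $I(z_i;t)\le\log k$.

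For $z_U$, the preferred signal pairs alone give
$$
\Phi(z_U)\ge\frac{nh}2\,D(\rho(1+B)\|\rho)\ge\frac{n^2\rho}8(\log B-1).
$$
Therefore $\max_z\Phi(z)-\Phi(z_U)\le n^2\rho(5+\log4)/8\le2M$. Lemma 4.1 applies with $\zeta=2$ and $\eta\ge c/\sqrt{n\rho}$, which proves the theorem. ∎
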